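# Convex Half-Quadratic Criteria with Matrix Line Processes for Minimax Image Restoration

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether interacting auxiliary variables can improve a convex half-quadratic criterion by more than a constant factor. Firstly, we introduce a jointly convex criterion whose line process is one field of $2\times2$ matrices with local, translation-invariant interactions. Consider piecewise constant images whose edges are well-separated closed $C^\alpha$ curves, $2\le\alpha<8/3$, observed in Gaussian white noise of level $\sigma$. When its weights and a linear prefilter are tuned to $\sigma$ and $\alpha$, the criterion has mean squared error $O(\sigma^{2\alpha/(\alpha+1)})$. This is the minimax rate, with no logarithmic factor, and for $\alpha>2$ it is faster than the curvelet rate $\sigma^{4/3}$. The result extends to deconvolution, where it is minimax for blurs of order less than $1/2$. Secondly, we study a class of convex first-order criteria that contains the continuous version of Idier's scalar interacting line process. From the same prefiltered data, none of them denoises a disk faster than $\sigma^{14/11}$.**

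***Index Terms*—Convex duality, edge-preserving restoration, Euler's elastica, Gibbs–Markov models, line processes, minimax rates.**

## I. INTRODUCTION

A *half-quadratic* (HQ) criterion depends on an image and on auxiliary variables, and it is quadratic in the image. In Geman and Reynolds's construction [2], each auxiliary variable weighs a squared pixel difference and acts as a soft edge indicator. The earlier binary line processes [3], [4] had one more feature: neighboring edge elements interacted, so that regular contours were cheaper than scattered ones. The price was a nonconvex energy.

Idier [1] showed that convexity and interaction are compatible. For a convex potential, Geman and Reynolds's criterion is jointly convex after a change of auxiliary variables, and any convex interaction between the new variables can then be added. However, the interaction that he tested reduced the error by less than 5%. He left open whether better designed convex interactions could bring a real gain.

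Convergence rates give this question a precise form. For binary images with $C^\alpha$ edges in white noise of level $\sigma$, the minimax mean squared error is of order $\sigma^{2\alpha/(\alpha+1)}$ [5]. Curvelet shrinkage reaches $\sigma^{4/3}$ up to logarithmic factors, which is nearly optimal for $\alpha=2$ [6], [7]. It is not designed to benefit from smoother edges: thresholded curvelet approximations of curved edges saturate at $\alpha=2$, even if the scaling law is changed [8]. Geometric methods such as wedgelets [9] and, for $\alpha>2$, bandlets [10] are nearly minimax, but they rest on a combinatorial search. Published risk bounds for total variation mainly concern images of bounded variation or axis-parallel regions [11]–[13]. We know of no local, translation-invariant convex criterion that has been proved to beat the exponent $4/3$ on curved edges.

This paper provides one. The horizontal and vertical line variables of [1] are completed by a third, off-diagonal variable, and the resulting matrix field interacts through its divergence. For piecewise constant images with well-separated closed $C^\alpha$ edges and $2\le\alpha<8/3$, the criterion is minimax up to a constant (Theorem 1). Both ingredients are needed. If the off-diagonal variable or the interaction is removed, the error on the same prefiltered data is larger by a power of $\sigma$, whatever the weights (Theorem 2).

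Several of the tools are borrowed. Convex HQ penalties with structured or matrix-valued auxiliary variables appear in machine learning [14], [15]. Our interaction is a convex surrogate of Euler's elastica [16]. Earlier convex relaxations of the elastica add an orientation axis to the image domain [17], [18], whereas ours keeps only second moments of the orientation. Its form comes from the first variation of a varifold [19], which was connected to curvature energies of images in [20]. Controlling the tilt of a curve by testing its first variation is an idea of Allard [19]. We also use a source condition as in [21], a convexity argument from [22] and, for the lower bound, random-surface deformations in the spirit of [23].

Section II sets up the restoration problem. Section III introduces the criterion and states the main result, which is proved in Section IV. Section V treats scalar line processes. The longer computations are in the appendices.

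## II. FRAMEWORK

### A. General Setting

Images are functions on the unit torus $\mathbb T=\mathbb R^2/\mathbb Z^2$, with $L^2$ norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Fix $\alpha\in[2,8/3)$, $\beta\ge0$ and $A\ge1$. The data are

$$z=Hx^\circ+\sigma W, \tag{1}$$

where $W$ is standard Gaussian white noise and $H$ is a known convolution whose Fourier multipliers satisfy

$$A^{-1}(1+|k|)^{-\beta}\le|\widehat H_k|\le A(1+|k|)^{-\beta},\qquad k\in\mathbb Z^2. \tag{2}$$

Denoising is the case $H=I$, $\beta=0$.

The unknown image belongs to the class $\mathcal E_\alpha(A)$ of functions $x^\circ=a_0+\sum_i a_i1_{\Omega_i}$, with between one and $A$ regions and $|a_i|\le A$, whose edges meet two conditions.

- Each $\Gamma_i=\partial\Omega_i$ is a simple closed $C^2$ curve of length at most $A$. As a function of arclength, its curvature satisfies
$$|\kappa(s)|\le A,\qquad|\kappa(s)-\kappa(s')|\le A|s-s'|^{\alpha-2}. \tag{3}$$
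- With $\nu$ a unit normal, the maps $(s,t)\mapsto\Gamma_i(s)+t\nu(s)$, $|t|<1/A$, are one-to-one and have disjoint images.

Corners and junctions are thus excluded. We write $\Gamma=\bigcup_i\Gamma_i$ and $r=1/(2A)$, and call $\{|t|\le r\}$ the *tube* of an edge. The unit tangent is $\tau$, so that $\tau'=\kappa\nu$ and $\nu'=-\kappa\tau$. The Jacobian $J=1-\kappa t$ lies in $[1/2,3/2]$ on each tube.

Two lengths govern the problem:

$$w=\sigma^{2\alpha/(\alpha+1+2\alpha\beta)},\qquad\ell=w^{1/\alpha},\qquad\text{so that}\quad\sigma^2w^{-2\beta}=w\ell. \tag{4}$$

Let $G_1$ be a smooth probability density supported in the unit disk, and let $G$ be the convolution with $G_w=w^{-2}G_1(\cdot/w)$. The criteria below act on the prefiltered data

$$y=GH^{-1}z=Gx^\circ+\xi. \tag{5}$$

The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve positive constants that depend only on $\alpha$, $\beta$, $A$ and $G_1$. Throughout, $\sigma$ is small enough in terms of these quantities.

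Since $\widehat G_1$ decays rapidly, (2) and (4) show that the centered Gaussian field $\xi$ satisfies

$$\operatorname{Var}\langle\xi,f\rangle\lesssim w\ell\sum_k(1+w^2|k|^2)^{-2}|\widehat f_k|^2. \tag{6}$$

In particular, $\operatorname{Var}\langle\xi,f\rangle\lesssim w\ell\|f\|^2$ and $\mathrm E\|\xi\|^2\lesssim\ell/w$.

### B. Minimax Benchmark

The following bound is classical for $\beta=0$ [5].

*Proposition 1:* If $\beta<1/2$ and $A$ is large enough, every estimator $\hat x$ based on $z$ satisfies $\sup_{x^\circ\in\mathcal E_\alpha(A)}\mathrm E\|\hat x-x^\circ\|^2\gtrsim w$.

*Proof:* On the upper arc of a disk of radius $1/4$, place $\asymp1/\ell$ disjoint smooth bumps of width $\ell$ and height $w=\ell^\alpha$, each of which may be present or absent. All the resulting indicators lie in $\mathcal E_\alpha(A)$. Switching one bump changes the image by the indicator $\delta$ of a set of area $\asymp w\ell$, whose vertical sections are intervals of length at most $w$. Bounding $(1+|k|)^{-2\beta}$ by $(1+|k_2|)^{-2\beta}$ gives

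$$\|H\delta\|^2\lesssim\ell\sum_{j\in\mathbb Z}(1+|j|)^{-2\beta}\min(w,1/|j|)^2\lesssim\ell w^{1+2\beta}=\sigma^2.$$

Assouad's lemma [24, Th. 2.12] then yields a risk $\gtrsim\ell^{-1}w\ell=w$. □

### C. Scalar Line Processes

In [1], a pixel difference $u$ with line variable $d$ costs $\psi^{-1}(d)u^2+d$. Here $\psi$ is the dual function of an even convex potential $\phi$ such that $\phi(\sqrt\cdot)$ is concave, and $d\ge\phi(0)$. The interacting model of [1, Sect. V] replaces the linear terms by $\max\{d,d'\}=(d+d')/2+|d-d'|/2$, for consecutive elements of a line. With $\phi(0)=0$, its continuous counterpart is

$$\int\psi^{-1}(d_1)(\partial_1x)^2+\psi^{-1}(d_2)(\partial_2x)^2+d_1+d_2+\mu\big(|\partial_2d_1|+|\partial_1d_2|\big), \tag{7}$$

where $\mu\ge0$ sets the strength of the interaction.

## III. MATRIX FORM OF AUGMENTED CRITERION

### A. Introduction and General Properties

For a symmetric matrix $D\succeq0$ and $v\in\mathbb R^2$, define

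$$|v|_D^2=\sup_{Z\in\mathbb R^2}\left(2Z\cdot v-Z^{\mathrm t}DZ\right)\in[0,+\infty]. \tag{8}$$

This equals $v^{\mathrm t}D^{-1}v$ when $D$ is invertible. A pair $(x,D)$ is *admissible* if $x$ is a Lipschitz image and $D$ is a Lipschitz field of positive semidefinite $2\times2$ matrices. Put

$$h(D)=\operatorname{div}\big((\operatorname{tr}D)I-D\big)=\big(\partial_1D_{22}-\partial_2D_{12},\ \partial_2D_{11}-\partial_1D_{12}\big). \tag{9}$$

The proposed criterion is $K(x,D)=\|y-x\|^2+R(x,D)$, where

$$R(x,D)=\lambda\int\left(|\nabla x|_D^2+\operatorname{tr}D\right)+\mu\int|h(D)|_D^2. \tag{10}$$

By (8), $|v|_D^2$ is a supremum of linear functions of $(v,D)$. Hence $K$ is jointly convex. It is also HQ: for fixed positive definite $D$, the best image solves the linear equation $x-\lambda\operatorname{div}(D^{-1}\nabla x)=y$. If $\mu=0$, minimizing over $D$ gives the total variation $2\lambda\int|\nabla x|$. If $D$ is diagonal, $h(D)$ consists of the two derivatives that are penalized in (7).

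The role of $D_{12}$ appears on a curved edge. Let $\rho$ be a smooth probability density concentrated near $t=0$. Suppose that $\nabla x=a\rho(t)\nu$ and $D=m\rho(t)\nu\nu^{\mathrm t}$ in a tube, with $m>0$ constant. Then $(\operatorname{tr}D)I-D=m\rho\,\tau\tau^{\mathrm t}$ and $\operatorname{div}(\rho\tau)=0$, so that

$$h(D)=m\rho(t)\,\frac{\kappa}{J}\,\nu. \tag{11}$$

As $\rho$ narrows, the cost of the edge tends to $\int\big(\lambda(a^2/m+m)+\mu m\kappa^2\big)\,ds$. The interaction therefore measures squared curvature, without any orientation axis.

*Remark 1:* Restricted to continuous piecewise affine $x$ and $D$ on a regular triangulation, $K$ is a finite convex Gibbs energy. It has four variables per vertex, and its cliques are the triangles. Its minimum tends to $\inf K$ as the mesh is refined. Indeed, replacing $D$ by $D+\eta I$ raises $K$ by at most $2\lambda\eta$, and the interpolants of Lipschitz functions converge uniformly and in $H^1$. No bound on the required mesh size is claimed here.

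### B. Restoration Error

*Theorem 1:* Let $2\le\alpha<8/3$ and $\beta\ge0$, and choose

$$\lambda=w^{1/2},\qquad\mu=\ell^4/w. \tag{12}$$

Let $(\hat x,\hat D)$ be an admissible pair, depending measurably on the data, such that $K(\hat x,\hat D)\le\inf K+w$. Then, for $\sigma$ small enough,

$$\sup_{x^\circ\in\mathcal E_\alpha(A)}\mathrm E\|\hat x-x^\circ\|^2\le Cw=C\sigma^{2\alpha/(\alpha+1+2\alpha\beta)}. \tag{13}$$

*Proof:* See Section IV. □

By Proposition 1, the rate (13) is minimax whenever $\beta<1/2$ and $A$ is large enough. For $\beta\ge1/2$ it is only an upper bound. The weights do not depend on $A$.

Edges smoother than $C^{8/3}$ satisfy (3) for every $\alpha<8/3$, with a suitable $A$. In denoising, every exponent below $16/11$ is therefore attained on such edges.

## IV. ANALYSIS OF THE CRITERION

The proof has three steps. A dual certificate shows that pairs of low energy concentrate their line process near $\Gamma$ and align it with $\Gamma$. This bounds the variation of the image along the edges. Images with so little tangential variation cannot correlate much with the noise.

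### A. A Dual Certificate

Definition (8) gives, for all $Z,n\in\mathbb R^2$,

$$|v|_D^2=|v-DZ|_D^2+2Z\cdot v-Z^{\mathrm t}DZ,\qquad|n\cdot v|^2\le(n^{\mathrm t}Dn)\,|v|_D^2. \tag{14}$$

The second inequality is understood for $|v|_D<\infty$.

Let $Y$ and $Z$ be Lipschitz vector fields, and set $E(Y)=(\operatorname{div}Y)I-\frac12(\nabla Y+\nabla Y^{\mathrm t})$. Integration by parts gives $\int Y\cdot h(D)=-\int\operatorname{tr}(DE(Y))$. Applying (14) to both quadratic terms of (10), we obtain

$$R(x,D)=B(x,D)-2\lambda\langle\operatorname{div}Z,x\rangle, \tag{15}$$

where

$$B(x,D)=\int\lambda|\nabla x-DZ|_D^2+\mu|h(D)-DY|_D^2+\operatorname{tr}(DM),$$

$$M=\lambda(I-ZZ^{\mathrm t})-\mu\big(YY^{\mathrm t}+2E(Y)\big). \tag{16}$$

The function $B$ is convex, by (15). Define

$$q=1+\operatorname{dist}(\cdot,\Gamma)/w,\qquad\gamma=\max\{2-4/\alpha,\ 2/5\}.$$

The assumption $\alpha<8/3$ ensures that $\gamma<1/2$. It also ensures that, uniformly on $\mathbb T$,

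$$wq^\gamma=o(\lambda),\qquad\mu=o(\lambda)\qquad(\sigma\to0). \tag{17}$$

*Lemma 1:* For each $x^\circ\in\mathcal E_\alpha(A)$, there exist an admissible pair $(x^*,D^*)$ and Lipschitz fields $Y$, $Z$, with $|Z|\le2$, that have the following properties.

1) The image $x^*$ equals $x^\circ$ where $q>2$, and depends only on $t$ in each tube. Moreover, $|x^*|\lesssim1$ and $\int|\nabla x^*|\lesssim1$.

2) $\lambda^2\|\operatorname{div}Z\|^2\lesssim w$ and $B(x^*,D^*)\lesssim w$.

3) $M\succeq wq^\gamma I$ almost everywhere, and on $\{|t|\le r/2\}$

$$M\succeq wq^\gamma I+(\ell^2/w)\,q^{\gamma/2-1}\,\tau\tau^{\mathrm t}. \tag{18}$$

*Proof:* See Appendix I. □

These objects are fixed for the rest of the section. They serve only in the proof, and the estimator does not use them.

### B. Variation Along the Edges

*Lemma 2:* If $\theta\ge1$ and $B(x,D)\le\theta w$, then $f=x-x^*$ satisfies

$$\int q^{2/5}|\nabla f|\le C\theta,\qquad\int_{|t|\le r/2}q^{-1/5}|\tau\cdot\nabla f|\le C\theta\,\frac w\ell. \tag{19}$$

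*Proof:* The three terms of $B$ are nonnegative. By Lemma 1(3),

$$\int q^\gamma\operatorname{tr}D\le\theta,\qquad\int_{|t|\le r/2}q^{\gamma/2-1}\,\tau^{\mathrm t}D\tau\le\theta\,(w/\ell)^2.$$

We have $|\nabla x|_D^2\le2|\nabla x-DZ|_D^2+8\operatorname{tr}D$ and $wq^\gamma\le\lambda$. Hence $\int q^\gamma|\nabla x|_D^2\lesssim\theta$. The second relation in (14) and the Cauchy–Schwarz inequality give

$$\int q^\gamma|\nabla x|\lesssim\theta,\qquad\int_{|t|\le r/2}q^{3\gamma/4-1/2}|\tau\cdot\nabla x|\lesssim\theta\,w/\ell.$$

Since $\gamma\ge2/5$ and $q\ge1$, the image $x$ satisfies (19). So does $x^*$, by Lemma 1(1). □

### C. Correlation With the Noise

Let $\mathcal F_\theta$ be the set of Lipschitz functions $f$ that satisfy (19) and $\|f\|^2\le2\theta w$. Put $\Xi_\theta=\sup_{f\in\mathcal F_\theta}\langle\xi,f\rangle$.

*Lemma 3:* For every $\theta\ge1$ and every integer $m\ge1$,

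$$\mathrm E\,\Xi_\theta\le C\left(2^m\sqrt\theta+2^{-m/40}\theta\right)w. \tag{20}$$

*Proof:* See Appendix II. □

### D. Proof of Theorem 1

Define the convex function $F(x,D)=\frac12\|x-x^*\|^2+B(x,D)$. Let $f=\hat x-x^*$, $\hat F=F(\hat x,\hat D)$ and $F^*=F(x^*,D^*)$. By (5) and (15), the inequality $K(\hat x,\hat D)\le K(x^*,D^*)+w$ reads

$$\|f\|^2+B(\hat x,\hat D)\le B(x^*,D^*)+w+2\langle Gx^\circ-x^*+\lambda\operatorname{div}Z,\,f\rangle+2\langle\xi,f\rangle.$$

Both $Gx^\circ$ and $x^*$ are bounded, and both equal $x^\circ$ outside a set of area $O(w)$. With Lemma 1(2) and Young's inequality, this gives a constant $C_0\ge1$ such that

$$F^*\le C_0w,\qquad\hat F\le C_0w+2\langle\xi,f\rangle. \tag{21}$$

In (20), choose first $m$ and then a constant $\theta\ge2C_0$ so large that $\mathrm E\,\Xi_\theta\le\theta w/8$.

Suppose that $\hat F>\theta w$, and choose $\vartheta\in(0,1)$ such that $\vartheta\hat F+(1-\vartheta)F^*=\theta w$. By convexity, $F\le\theta w$ at the corresponding combination of the two pairs. Lemma 2 then shows that $\vartheta f\in\mathcal F_\theta$. Averaging the two inequalities in (21) yields $\theta w\le C_0w+2\langle\xi,\vartheta f\rangle$, and hence $\Xi_\theta\ge\theta w/4$.

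The supremum of a centered Gaussian process with variances at most $v$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2v)}$ [25, Th. 5.8]. Here $v\lesssim\theta w^2\ell$ by (6). Therefore

$$\mathrm P(\hat F>\theta w)\le e^{-c/\ell}.$$

Outside this event, $\|f\|^2\le2\theta w$. On it, (21) and $B\ge0$ still give $\|f\|^2\lesssim w+\|\xi\|^2$. Since $\xi$ is Gaussian, $\mathrm E\|\xi\|^4\lesssim(\ell/w)^2$. Thus

$$\mathrm E\|f\|^2\lesssim w+(\ell/w)\,e^{-c/(2\ell)}\lesssim w.$$

Together with $\|x^*-x^\circ\|^2\lesssim w$, this proves (13). □

## V. LIMITS OF SCALAR INTERACTING PROCESSES

We now return to models such as (7), in the denoising case. Let $d$ be a Lipschitz field with any finite number of components, and write $P_k=(\partial_kx,\partial_kd)$. For Lipschitz $x$, consider the penalty

$$\mathcal R_0(x)=\inf_d\int\Lambda(d,P_1,P_2), \tag{22}$$

where $\Lambda$ is a Borel function with values in $[0,+\infty]$. We make two assumptions:

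$$\mathcal R_0\text{ is convex and }\mathcal R_0(0)=0; \tag{23}$$

$$\text{if }\Lambda(d,P_1,P_2)<\infty,\text{ then }u\mapsto\Lambda(d,\sqrt u\,P_1,P_2)\text{ is finite and concave on }(0,\infty). \tag{24}$$

Condition (24) is the usual HQ hypothesis, imposed along one axis on the image and on the auxiliary variables together. The class contains:

- model (7), for every admissible $\phi$ and every $\mu\ge0$;
- the isotropic penalties $\int\phi(|\nabla x|)$ with $\phi$ even and convex, $\phi(0)=0$ and $\phi(\sqrt\cdot)$ concave, and in particular (10) with $\mu=0$;
- the penalty (10) restricted to diagonal $D$, for all weights.

The full penalty (10) violates (24), because (9) subtracts derivatives taken along different axes.

Let $\mathcal R$ be the lower semicontinuous envelope of $\mathcal R_0$ in $L^2$, and let $\tilde x$ minimize $\|y-x\|^2+\mathcal R(x)$.

*Theorem 2:* Let $H=I$, and let $x^\circ$ be the indicator of a disk of radius $1/4$. Let $y=G(x^\circ+\sigma W)$, with any filter width $w\in[\sigma^{16/11},\sigma^{4/3}]$. There exist $c,\sigma_0>0$, depending only on $G_1$, such that for $\sigma\le\sigma_0$ and every $\Lambda$ satisfying (23) and (24),

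$$\mathrm E\|\tilde x-x^\circ\|^2\ge c\,\sigma^{6/7}w^{2/7}\ge c\,\sigma^{14/11}. \tag{25}$$

*Proof:* See Appendix III. □

The function $\Lambda$ may depend on $\sigma$ and on $x^\circ$ in any way. The range of $w$ covers all the denoising filters of Theorem 1. Since $14/11<4/3$, the ratio of the two errors on a disk is unbounded; Table I gives the exponents.

Theorem 2 concerns continuous models and prefiltered data. It does not cover the lattice model of [1] itself, and we do not claim that its exponent is sharp.

TABLE I
DENOISING A DISK FROM THE SAME PREFILTERED DATA

| $\alpha$ used for tuning | Matrix process (10), upper bound | Class (22)–(24), lower bound |
|---|---|---|
| $2$ | $\sigma^{4/3}$ | $\sigma^{26/21}$ |
| $5/2$ | $\sigma^{10/7}$ | $\sigma^{62/49}$ |
| limit $\alpha\to8/3$ | $\sigma^{16/11}$ | $\sigma^{14/11}$ |

## VI. CONCLUSION

Interacting auxiliary variables can change the convergence rate of a convex HQ criterion. Three variables per point, arranged as a matrix and coupled through its divergence, give the minimax denoising rate on separated closed $C^\alpha$ edges for $2\le\alpha<8/3$. From the same data, the scalar models of Section V stay polynomially short of even $\sigma^{4/3}$.

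Several questions remain open. Our analysis does not cover shaded regions, corners or junctions. The weights depend on $\alpha$, and no numerical study has been made. We also do not know whether a translation-invariant convex criterion with finitely many local auxiliary fields can exceed the exponent $16/11$ on smoother curved edges.

## APPENDIX I

## PROOF OF LEMMA 1

The tubes are disjoint, so we treat one edge at a time. Outside the tubes, set $Y=Z=0$, $D^*=0$ and $x^*=x^\circ$. Orient $\nu$ so that $x^\circ$ jumps by $a\ge0$ in its direction. In the tube, $q=1+|t|/w$. Put

$$\varepsilon=w/\ell^2,\qquad L=(w+|t|)^{1/\alpha}.$$

Then $\mu\varepsilon^2=w$ and $L\lesssim1$, and

$$L^{\alpha-2}=\varepsilon q^{1-2/\alpha}\le\varepsilon q^{\gamma/2},\qquad|t|\le L^\alpha\lesssim L^{2\alpha-4}\le\varepsilon^2q^\gamma. \tag{26}$$

*Step 1: The field $Y$.* Let $\tilde\kappa(\cdot,t)$ be the convolution of $\kappa$ with a fixed smooth, compactly supported probability density dilated to scale $L$. By (3),

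$$|\tilde\kappa-\kappa|\lesssim L^{\alpha-2},\quad|\tilde\kappa_s|\lesssim L^{\alpha-3},\quad|\tilde\kappa_{ss}|\lesssim L^{\alpha-4},\quad|\tilde\kappa_t|\lesssim\frac{L^{\alpha-2}}{wq}. \tag{27}$$

Let $\overline{\kappa^2}$ be the mean of $\kappa^2$ along the edge. Let $g_0$ be the periodic function with $g_0(0)=0$ and $2g_0'=\kappa^2-\overline{\kappa^2}$. For $|t|\le r/2$, set $Y=k\nu+g\tau$, where

$$k=\tilde\kappa-C_1\varepsilon\operatorname{sgn}(t)\,(q^{\gamma/2}-1),\qquad g=g_0(s)-\int_0^t\tilde\kappa_s(s,t')\,dt'.$$

By (26) and (27), a large enough constant $C_1$ gives

$$k_t\le-\frac\varepsilon w\,q^{\gamma/2-1},\qquad|k-\kappa|\lesssim\varepsilon q^{\gamma/2}. \tag{28}$$

Integrating (27) in $t$ gives $|g-g_0|\lesssim L^{2\alpha-3}$, and so

$$|g|\lesssim1,\qquad|g_s-g_0'|\lesssim\varepsilon^2\int_1^qu^{1-4/\alpha}\,du\lesssim\varepsilon^2q^\gamma. \tag{29}$$

For $r/2\le|t|\le r$, multiply the same expression for $Y$ by a fixed smooth cutoff in $t$ that decreases from one to zero.

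*Step 2: The field $Z$.* Let $\omega_0=(1+\mu\overline{\kappa^2}/\lambda)^{1/2}$, which lies in $[1,2]$ by (17). Set $Z=\omega(t)\nu$, where

$$\omega(t)=\max\left\{0,\ \omega_0-C_2\sqrt w\,q^\gamma-4|t|/r\right\}$$

and the constant $C_2$ is fixed below. Then $Z=0$ for $|t|\ge r/2$. Since $\sqrt w\,q^\gamma=o(1)$ and $\omega_0+\omega\ge1$,

$$\lambda(\omega_0^2-\omega^2)\ge C_2\,wq^\gamma. \tag{30}$$

Moreover, $\operatorname{div}Z=\omega'-\kappa\omega/J$ and $|\omega'|\lesssim1+w^{-1/2}q^{\gamma-1}$. Because $\gamma<1/2$,

$$\|\operatorname{div}Z\|^2\lesssim1+\int_1^\infty q^{2\gamma-2}\,dq\lesssim1.$$

As $\lambda^2=w$, this proves the first bound of assertion 2).

*Step 3: The matrix $M$.* Let $|t|\le r/2$. The Frenet equations give

$$\partial_\tau Y=\frac{(k_s+\kappa g)\nu+(g_s-\kappa k)\tau}{J},\qquad\partial_\nu Y=k_t\nu+g_t\tau.$$

In the frame $(\nu,\tau)$, the entries of (16) are therefore

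$$\begin{aligned}M_{\nu\nu}&=\lambda(1-\omega^2)-\mu\left[k^2+2(g_s-\kappa k)/J\right],\\M_{\tau\tau}&=\lambda-\mu\left[g^2+2k_t\right],\\M_{\nu\tau}&=\mu\left[-kg+(k_s+\kappa g)/J+g_t\right].\end{aligned}$$

For the first entry, use $1/J=1+O(|t|)$ and $2\kappa k-k^2=\kappa^2-(k-\kappa)^2$. By (26), (28) and (29), the bracket equals $2g_0'-\kappa^2+O(\varepsilon^2q^\gamma)=-\overline{\kappa^2}+O(\varepsilon^2q^\gamma)$. Hence

$$M_{\nu\nu}=\lambda(\omega_0^2-\omega^2)+O(wq^\gamma), \tag{31}$$

with an implied constant that does not depend on $C_2$. By (30), we can fix $C_2$ so that $M_{\nu\nu}\ge2wq^\gamma$.

For the second entry, (17), (28) and $\mu\varepsilon/w=\ell^2/w$ give

$$M_{\tau\tau}\ge\lambda/2+wq^\gamma+(\ell^2/w)\,q^{\gamma/2-1}.$$

For the third, $g_t=-\tilde\kappa_s=-k_s$, so that

$$M_{\nu\tau}=\mu\left[g(\kappa/J-k)+\tilde\kappa_s(1/J-1)\right].$$

Both $|t|$ and $|t|L^{\alpha-3}$ are $O(L^{\alpha-2})$. Thus $|M_{\nu\tau}|\lesssim\mu\varepsilon q^{\gamma/2}$, and $M_{\nu\tau}^2\lesssim\mu wq^\gamma$. By (17), $M_{\nu\tau}^2\le(\lambda/2)\,wq^\gamma$. These three estimates prove (18).

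For $r/2\le|t|\le r$, we have $Z=0$, $L\asymp1$ and $wq\asymp1$. The definitions of $k$ and $g$, together with (27) and (29), give $|Y|^2+|\nabla Y|\lesssim1+\varepsilon^2q^\gamma$. Hence $M=\lambda I+O(\mu+wq^\gamma)\succeq wq^\gamma I$. Outside the tubes, $M=\lambda I$. This proves assertion 3).

*Step 4: The comparison pair.* Let $\rho$ be a smooth probability density supported in $[-w,w]$. Replace the jump of $x^\circ$ by a ramp with $\nabla x^*=a\rho(t)\nu$, and set $D^*=(a/\omega_0)\rho(t)\nu\nu^{\mathrm t}$. Assertion 1) is clear. By (11), the integrand of $B(x^*,D^*)$ is

$$\frac{a}{\omega_0}\,\rho(t)\left[\lambda(\omega_0-\omega)^2+\mu(\kappa/J-k)^2+M_{\nu\nu}\right].$$

On the support of $\rho$, we have $q\le2$ and $\omega_0-\omega\lesssim\sqrt w$. By (28) and (31), each term in the bracket is then $O(w)$. Thus $B(x^*,D^*)\lesssim w$. □

## APPENDIX II

## PROOF OF LEMMA 3

Call *band* either a set $\{t\in\mathcal I\}$ in a tube, with coordinates $(s,t)$, or a horizontal band of the torus, with Cartesian coordinates also written $(s,t)$. Its thickness is the length of the interval $\mathcal I$.

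*Step 1: Thin functions.* If $f$ is supported in a band $U$ of thickness $v$, then

$$\operatorname{Var}\langle\xi,f\rangle\lesssim w\ell\,\min(1,v/w)\,\|f\|^2. \tag{32}$$

Indeed, the sum in (6) equals $\langle f,b_w*f\rangle$, where $b_w$ is a periodized Bessel kernel with $0\le b_w(p)\lesssim w^{-2}e^{-c|p|/w}$. A ball of radius $u$ meets $U$ in an area $O(uv)$. Therefore $\sup_p\int_Ub_w(p-p')\,dp'\lesssim v/w$, and Schur's test gives (32).

*Step 2: One band.* Tile a band $U$ of thickness $v$ by $n$ coordinate cells of size $u\times v$. Consider the Lipschitz functions $f$ on $U$ such that

$$\|f\|\le\varrho,\qquad\sqrt{u/v}\int|f_s|+\sqrt{v/u}\int|f_t|\le V.$$

We claim that, over these functions,

$$\mathrm E\sup_f\langle\xi,f1_U\rangle\lesssim\sqrt{w\ell}\left(2^m\varrho\sqrt n+2^{-m/40}(v/w)^{1/30}V\right). \tag{33}$$

Expand $f$ on each cell in the two-dimensional Haar basis, orthonormal for $ds\,dt$. Generation $i\ge0$ has $3\cdot4^in$ functions, supported on subcells of size $2^{-i}u\times2^{-i}v$. The $L^1$ Poincaré inequality on these subcells shows that the coefficients $c_e$ of each generation satisfy $\sum_e|c_e|\lesssim V$. Also, $\sum_ec_e^2\lesssim\varrho^2$ over all generations.

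For a basis function $e$, let $g_e=\langle\xi,e\rangle$. By (32), the variables $g_e$ of generation $i$ have standard deviations at most

$$\varsigma_i=C\sqrt{w\ell}\,\min\{1,(2^{-i}v/w)^{1/30}\}.$$

The cell averages and the generations $i<m$ comprise $4^mn$ terms. By the Cauchy–Schwarz inequality, their contribution to (33) is $O(\sqrt{w\ell}\,2^m\varrho\sqrt n)$.

For a generation $i\ge m$, use

$$\sum_e|c_eg_e|\le3\varsigma_i\sqrt i\,\sum_e|c_e|+\Big(\sum_ec_e^2\Big)^{1/2}\Big(\sum_e\big(|g_e|-3\varsigma_i\sqrt i\big)_+^2\Big)^{1/2}.$$

The Gaussian tail gives $\mathrm E(|g_e|-3\varsigma_i\sqrt i)_+^2\le\varsigma_i^2e^{-9i/2}\le\varsigma_i^2\,16^{-i}$. The expected supremum for generation $i$ is thus $O(\varsigma_i\sqrt i\,V+\varsigma_i2^{-i}\varrho\sqrt n)$. Summing over $i\ge m$ proves (33). No independence has been used.

*Step 3: Summation.* Let $\chi$ be a fixed smooth function of $\operatorname{dist}(\cdot,\Gamma)$, equal to one below $r/8$ and to zero above $r/4$. Let $f\in\mathcal F_\theta$. The gradient of $\chi$ is normal, and $\int q^{2/5}|f\nabla\chi|\lesssim w^{-2/5}\sqrt{\theta w}\lesssim\theta$. Hence $\chi f$ also satisfies (19), with a larger constant.

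On each side of each edge, cover the support of $\chi$ by the bands $2^j\le q<2^{j+1}$, $j\ge0$. Band $j$ has thickness $v=2^jw$. Tile it with cells of length $u\asymp2^{j/3}\ell$, which is possible since $2^{j/3}\ell\lesssim w^{1/\alpha-1/3}\to0$. Then $n\lesssim2^{-j/3}/\ell$. By (19), the estimate (33) applies to $\chi f$ with

$$\varrho\sqrt n\lesssim2^{-j/6}\sqrt{\theta w/\ell},\qquad V\lesssim\theta\sqrt{w/\ell}\,\left(2^{-2j/15}+2^{-j/15}\right).$$

Since $\sqrt{w\ell}\sqrt{w/\ell}=w$, band $j$ contributes at most

$$Cw\left(2^m2^{-j/6}\sqrt\theta+2^{-m/40}2^{-j/30}\theta\right).$$

The sum over $j$ has the form (20).

Finally, $q\gtrsim1/w$ on the support of $1-\chi$, so that $\int|\nabla((1-\chi)f)|\lesssim\theta w^{2/5}$. Apply (33) to the whole torus, with $n=u=v=1$. The contribution of $(1-\chi)f$ is at most

$$C\sqrt{w\ell}\left(2^m\sqrt{\theta w}+2^{-m/40}\theta w^{11/30}\right).$$

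This is also of the form (20), because $\sqrt{w\ell}\le w^{11/16}$ and $11/16+11/30>1$. □

## APPENDIX III

## PROOF OF THEOREM 2

We deform the disk by statistically indistinguishable amounts. Condition (24) makes these deformations cheap, which forces the estimator to respond to the noise that imitates them. In this appendix, constants depend only on $G_1$, and $t$ is a deformation parameter.

*Step 1: Deformations.* Let $n=\lceil\sigma^{-8/7}w^{2/7}\rceil$. In the stated range of $w$,

$$n\to\infty,\qquad n^2\sigma^2\to0,\qquad w\ll n\sigma^2\ll1/n.$$

Center the disk at the origin, and split $[1/8,3/16]$ into $n$ equal intervals $\mathcal I_j$. Over these intervals, the absolute slope of the circle is $\asymp1$. Let $u_j\ge0$ be a fixed smooth bump, rescaled to be supported in $\mathcal I_j$ with height $n\sigma^2$. Its maximal slope is $\eta\asymp n^2\sigma^2$, and we may assume $\eta\le1/2$. For $|t|\le1$, put

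$$\Phi_{j,t}(p)=(p_1+tu_j(p_1),\,p_2),\qquad J_t=1+tu_j'(p_1).$$

Let $U_j$ be the vertical strip over the $2w$-neighborhood of $\mathcal I_j$. It has area $O(1/n)$, and each point lies in at most two such strips.

We first show that

$$\sum_j\sum_\pm\mathcal R(x\circ\Phi_{j,\pm1}^{-1})\le(2n+3\eta^2)\,\mathcal R(x). \tag{34}$$

Take a Lipschitz pair $(x,d)$ of finite energy, and transport both components by $\Phi_{j,t}$. The new energy is $\int J_t\,e(J_t^{-2})$, where $e(u)=\Lambda(d,\sqrt uP_1,P_2)$. At each point, $e$ is nonnegative and concave on $(0,\infty)$. It therefore has a supergradient $e'\in[0,e(1)]$ at $u=1$, and

$$\sum_\pm J_{\pm1}\,e(J_{\pm1}^{-2})\le2e(1)+e'\,\frac{2u_j'^2}{1-u_j'^2}\le\left(2+3\eta^2\,1_{\mathcal I_j}(p_1)\right)e(1).$$

Integrating, summing over $j$ and minimizing over $d$ gives (34) for $\mathcal R_0$. It passes to the envelope $\mathcal R$ along a recovery sequence.

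*Step 2: Lower bound on second differences.* Define

$$\Psi(y)=\min_x\left(\|y-x\|^2+\mathcal R(x)\right),\qquad Q(x')=\mathrm E\,\Psi\big(G(x'+\sigma W)\big),$$

$$\Delta=\sum_j\sum_\pm\left[Q(x^\circ\circ\Phi_{j,\pm1}^{-1})-Q(x^\circ)\right].$$

Write $f=\tilde x-Gx^\circ$. With expectations taken under $x^\circ$, let $S=\mathrm E\|f\|^2$ and $S_j=\mathrm E\int_{U_j}f^2$. Then $\sum_jS_j\le2S$.

Let $\delta=x^\circ\circ\Phi_{j,\pm1}^{-1}-x^\circ$. It equals $\pm1$ on two lenses of length $\asymp1/n$ and thickness $\asymp n\sigma^2\gg w$, and it vanishes elsewhere. Hence $\|\delta\|^2\asymp\|G\delta\|^2\asymp\sigma^2$, and $G\delta$ is supported in $U_j$.

The Moreau envelope $\Psi$ is differentiable, with $\nabla\Psi(y)=2(y-\tilde x(y))$. Therefore

$$Q(x^\circ+\delta)-Q(x^\circ)=\|G\delta\|^2-2\int_0^1\mathrm E_{x^\circ+u\delta}\langle f,G\delta\rangle\,du.$$

The likelihood ratio of $x^\circ+u\delta$ to $x^\circ$ has second moment $\exp(u^2\|\delta\|^2/\sigma^2)\lesssim1$. By the Cauchy–Schwarz inequality, the expectation above is $O(\sigma\sqrt{S_j})$. Summing gives

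$$\Delta\ge c\,n\sigma^2-C\sigma\sqrt{nS}. \tag{35}$$

*Step 3: Upper bound on second differences.* Fix $j$ and write $\Phi_t=\Phi_{j,t}$. The formula $W_t(\varphi)=W(\sqrt{J_t}\,\varphi\circ\Phi_t)$ defines another standard white noise. For the data $G(x^\circ\circ\Phi_t^{-1}+\sigma W_t)$, use the competitor $\tilde x\circ\Phi_t^{-1}$, where $\tilde x$ is computed from the original data. A change of variables gives

$$Q(x^\circ\circ\Phi_t^{-1})\le\mathrm E\int J_t\,(f-v_t-\sigma\zeta_t)^2+\mathrm E\,\mathcal R(\tilde x\circ\Phi_t^{-1}), \tag{36}$$

with equality at $t=0$. Here, with $k_t(p,p')=G_w(\Phi_tp-\Phi_tp')$,

$$v_t(p)=\int k_t(p,p')J_t(p')x^\circ(p')\,dp'-Gx^\circ(p),\qquad\zeta_t(p)=\int k_t(p,p')\sqrt{J_t(p')}\,W(dp').$$

The kernel $k_t$ vanishes for $|p-p'|>2w$. Since $u_j$ is $\eta$-Lipschitz, $|\partial_t^ik_t|\lesssim\eta^iw^{-2}$ for $i\le2$. Also, $\int k_t(p,p')J_t(p')\,dp'=1$. Two consequences follow.

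- The function $v_t$ is supported in the part of $U_j$ within $2w$ of the circle, which has area $O(w/n)$. It satisfies $|\partial_t^iv_t|\lesssim\eta^i$ for $i\le2$.
- The field $\partial_t^2(J_t\zeta_t)$ vanishes outside $U_j$, and its pointwise variance is $O(\eta^4w^{-2})$.

Expand the square in (36). The term $J_tf^2$ is affine in $t$. The term in $v_t\zeta_t$ has mean zero. The quantity $\mathrm E\int J_t\zeta_t^2=\mathrm E\|GW_t\|^2$ does not depend on $t$. Only the terms $J_tv_t^2$, $J_tv_tf$ and $\sigma J_t\zeta_tf$ contribute to the second difference at $t=-1,0,1$. Since $w\le\sigma$, their total contribution is at most

$$C\eta^2\left(w/n+(\sigma/w)\sqrt{S_j/n}\right).$$

For the penalty, $2(y-\tilde x)$ is a subgradient of $\mathcal R$ at $\tilde x$, and $\mathcal R(0)=0$. Hence

$$\mathrm E\,\mathcal R(\tilde x)\le2\,\mathrm E\langle\xi-f,\ Gx^\circ+f\rangle\lesssim(\sigma/w)\sqrt S,$$

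where we used $\mathrm E\xi=0$ and $\mathrm E\|\xi\|^2\lesssim\sigma^2/w^2$. Summing over $j$ and using (34), we obtain

$$\Delta\lesssim\eta^2\left(w+(\sigma/w)\sqrt S\right). \tag{37}$$

*Step 4: Conclusion.* The choice of $n$ gives $\eta^2\sigma/w\asymp\sigma\sqrt n$ and $\eta^2w=o(n\sigma^2)$. Thus (35) and (37) imply $n\sigma^2\lesssim\sigma\sqrt{nS}$, that is, $S\gtrsim n\sigma^2\asymp\sigma^{6/7}w^{2/7}$. Since $\|Gx^\circ-x^\circ\|^2\lesssim w\ll n\sigma^2$, the bound (25) follows. □

## REFERENCES

[1] J. Idier, "Convex half-quadratic criteria and interacting auxiliary variables for image restoration," *IEEE Trans. Image Processing*, vol. 10, pp. 1001–1009, 2001.

[2] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 14, pp. 367–383, 1992.

[3] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-6, pp. 721–741, 1984.

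[4] D. Geiger and F. Girosi, "Parallel and deterministic algorithms from MRF's: Surface reconstruction," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 13, pp. 401–412, 1991.

[5] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*. New York: Springer, 1993.

[6] E. J. Candès and D. L. Donoho, "Recovering edges in ill-posed inverse problems: Optimality of curvelet frames," *Ann. Statist.*, vol. 30, pp. 784–842, 2002.

[7] E. J. Candès and D. L. Donoho, "New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities," *Commun. Pure Appl. Math.*, vol. 57, pp. 219–266, 2004.

[8] M. Schäfer, "The role of $\alpha$-scaling for cartoon approximation," arXiv:1612.01036, 2016.

[9] D. L. Donoho, "Wedgelets: Nearly minimax estimation of edges," *Ann. Statist.*, vol. 27, pp. 859–897, 1999.

[10] C. Dossal, E. Le Pennec, and S. Mallat, "Bandlet image estimation with model selection," *Signal Processing*, vol. 91, pp. 2743–2753, 2011.

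[11] J.-C. Hütter and P. Rigollet, "Optimal rates for total variation denoising," in *Proc. Conf. Learning Theory*, 2016, pp. 1115–1146.

[12] S. Chatterjee and S. Goswami, "New risk bounds for 2D total variation denoising," *IEEE Trans. Inform. Theory*, vol. 67, pp. 4060–4091, 2021.

[13] T. Zhang, "Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising," arXiv:2611.40270, 2026.

[14] C. A. Micchelli, J. M. Morales, and M. Pontil, "Regularizers for structured sparsity," *Adv. Comput. Math.*, vol. 38, pp. 455–489, 2013.

[15] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Mach. Learn.*, vol. 73, pp. 243–272, 2008.

[16] D. Mumford, "Elastica and computer vision," in *Algebraic Geometry and Its Applications*. New York: Springer, 1994, pp. 491–506.

[17] K. Bredies, T. Pock, and B. Wirth, "A convex, lower semicontinuous approximation of Euler's elastica energy," *SIAM J. Math. Anal.*, vol. 47, pp. 566–613, 2015.

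[18] A. Chambolle and T. Pock, "Total roto-translational variation," *Numer. Math.*, vol. 142, pp. 611–666, 2019.

[19] W. K. Allard, "On the first variation of a varifold," *Ann. Math.*, vol. 95, pp. 417–491, 1972.

[20] S. Masnou and G. Nardi, "Gradient Young measures, varifolds, and a generalized Willmore functional," *Adv. Calc. Var.*, vol. 6, pp. 433–482, 2013.

[21] M. Burger and S. Osher, "Convergence rates of convex variational regularization," *Inverse Problems*, vol. 20, pp. 1411–1421, 2004.

[22] S. van de Geer, "Least squares estimation with complexity penalties," *Math. Methods Statist.*, vol. 10, pp. 355–374, 2001.

[23] B. Dembin, D. Elboim, D. Hadas, and R. Peled, "Minimal surfaces in random environment," arXiv:2401.06768, 2024.

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[25] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.
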